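# On greedy algorithms, lifts, and bounded totally dual integral programs

Claude

*Autonomous unpublished manuscript*

*We consider linear programs $\min\{cx : Ax=b,\ x\ge 0\}$ with an integer matrix and bounded feasible sets. From $A$ alone we construct, in polynomial time, a three-index transportation problem with forbidden cells that projects onto the feasible set and whose supplies are integer linear functions of $b$. Its cells can be ordered so that the greedy algorithm finds an optimal $x$ for every feasible real $b$ if and only if the system $yA\le c$ is totally dual integral. When rational linear functions are allowed, we determine up to a polynomial the least size of a greedy formulation of any such program. Joining two greedy $(0,1)$ programs can make this size exponential.*

## 1. Introduction

Put the variables of a linear program in order, and make each in turn as large as the remaining supplies permit. This is the *greedy algorithm*, and for a few families of programs one order yields an optimum for every right-hand side. The classical examples are transportation problems with Monge costs [1] and polymatroids [2]. They were unified and extended in [3, 4], and then by Dietrich and Hoffman [5] in the setting of pseudolattices. That paper ends with two questions. The first, on which partially ordered sets can occur, was taken up by Faigle and Peis [6]. The second asks for a theory of combining greedy programs on polytopes $\{x: Ax=b,\ x\ge0\}$, as was done for inequalities in [7].

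All of these greedy theorems have a common by-product. With a $(0,1)$ matrix the algorithm only compares and subtracts, so integer data give an integer optimum. In the language of Edmonds and Giles [8], greed proves total dual integrality. The converse fails already for transportation problems with general costs.

Our aim is to show that, for bounded programs with integer matrices, the converse becomes true when polynomially many variables of cost zero may be added. The enlarged program can even be a three-index transportation problem that does not depend on the costs. The costs determine only the order of its cells, and that order serves for every real right-hand side of the original program. More generally, the size of the smallest greedy reformulation is governed by one arithmetic quantity, the least common denominator with which optimal solutions can be written. This tells exactly which combinations of greedy programs have greedy reformulations of polynomial size, and so answers the second question of [5] in the version that permits new variables.

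De Loera and Onn [9] showed that every rational polytope can be represented by a three-index transportation problem, and Avis, Bremner, Tiwary, and Watanabe [10] compiled polynomial algorithms into linear programs. Neither construction concerns the greedy algorithm.

The main obstacle for us is that a greedy solution is a continuous, piecewise linear function of $b$, and its pieces must have integer coefficients. Total dual integrality only promises an integer optimum for each integer $b$ separately. Choosing among basic solutions cannot bridge this gap: the example of [11] gives a totally dual integral system and an integer $b$ for which no basic solution is integer. In Sections 3 and 4 we construct a suitable function and evaluate it in polynomial time, using an arithmetic device of Bruns and von Thaden [12].

In Section 5 we compute this function by additions, subtractions, and minima. Such computations were found for maximum flows in [13], and recently in [14] for the optimal value over any family of integral polytopes with efficient optimization. We need a vector-valued variant and prove it, without claiming the principle as new. Section 6 completes the construction, and Section 7 returns to the programs of [5].

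## 2. Definitions; greedy lifts

Let $A$ be an integer $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $c$ be a rational row vector. Our problem is to

$$\text{minimize } cx \text{ over } P(b)=\{x: Ax=b,\ x\ge 0\}. \tag{1}$$

It is feasible when $b$ lies in the cone $K$ generated by the columns. We assume throughout that the feasible sets are bounded, that is,

$$P(0)=\{0\}. \tag{2}$$

*Size* means binary encoding length, and $\|\cdot\|$ is the maximum norm. We use freely the polynomial algorithms for linear programming, for the Hermite normal form with its unimodular transformation, and for linear equations in integers [15]. By (2), we can find an integer linear form $h$ with $h(a_j)\ge\|a_j\|\ge1$ for all $j$. Then

$$\|b\|\le h(b)\quad\text{and}\quad \|x\|\le h(b)\qquad\text{whenever } x\in P(b). \tag{3}$$

A positive integer $D$ is a *denominator* of (1) if, for every integer $b\in K$, there is an optimal $x$ with $Dx$ integer. Denominators exist by Cramer's rule, and we write $D(A,c)$ for the least one. The system $yA\le c$ is *totally dual integral* if $D(A,c)=1$.

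A *lift* of $A$ is a system

$$Bz=Tb,\qquad z\ge0, \tag{4}$$

where $B$ is a $(0,1)$ matrix without zero columns, $T$ is a rational matrix, and $n$ of the variables $z$ are designated as $x_1,\dots,x_n$. We require that, for every real $b$, the $x$-parts of the solutions of (4) form exactly $P(b)$. Since (4) defines a polytope, no lift can exist without (2).

The lift is *integral* if $T$ is an integer matrix. It is *three-index* if its equations fall into three classes, each variable occurs in exactly one equation of each class, and no two variables occur in the same three equations. The variables are then the permitted cells of a three-dimensional array with prescribed plane sums.

Given an ordering of the variables of (4), the greedy algorithm assigns to each in turn the least current right-hand side among the equations containing it. It then subtracts that amount from these right-hand sides. It *succeeds* at $b$ if it ends with a solution of (4) whose $x$-part is optimal in (1). The ordering is *greedy for $c$* if the algorithm succeeds at every real $b\in K$. Nothing is required for right-hand sides that are not of the form $Tb$.

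**Theorem 1**

*Given an integer matrix $A$ satisfying (2), one can construct in polynomial time an integral three-index lift of $A$ such that, for every rational $c$, the following are equivalent:*

*(a) The system $yA\le c$ is totally dual integral.*

*(b) This lift has an ordering that is greedy for $c$.*

*(c) There is an integral lift, of any size, in which for each $b\in K$ some ordering succeeds.*

*When (a) holds, an ordering as in (b) can be computed from $A$ and $c$ in polynomial time.*

**Theorem 2**

*Let $A$ be an integer matrix satisfying (2), and let $c$ be rational. Every lift with an ordering that is greedy for $c$ has size at least $\log_2 D(A,c)$. Conversely, given any denominator $D$, a three-index lift and an ordering that is greedy for $c$ can be constructed in time polynomial in $\log D$ and the size of $(A,c)$.*

If $A$ is totally unimodular, (a) holds for all $c$. Thus one lift of the transportation problem, or of the capacitated minimum cost flow problem on a given network, has a greedy ordering for every rational cost vector.

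Three indices cannot be reduced to two. With two classes of equations, $B$ is the incidence matrix of a bipartite graph, so every edge of the polytope (4) is parallel to a $(0,\pm1)$ vector. Such a polytope cannot project onto the segment $x_1+2x_2=1$, $x\ge0$. Yet $A=(1\ \ 2)$ and $c=(0,1)$ satisfy (a).

## 3. Unimodular frames

A *frame* is a linearly independent set $S\subset\mathbb Z^m$. Let $\mu(S)$ be the order of the group

$$G(S)=(\mathbb Z^m\cap\operatorname{span}S)/\mathbb ZS .$$

If $S'\subseteq S$, then $G(S')$ embeds in $G(S)$, so $\mu(S')$ divides $\mu(S)$. The frame is *unimodular* if $\mu(S)=1$, that is, if it extends to a basis of $\mathbb Z^m$. A *representation* of $b$ is an expression $b=\sum\lambda_vv$ with $\lambda\ge0$ whose support is a frame.

We shall convert any representation into one with unimodular support. The plan of first making $\mu$ a power of 2, and the identity (5) below, come from [12], where a single cone is subdivided. For our purpose the subdivisions of different cones must agree, and we must be able to follow one point through them without constructing them in full.

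Let $\mu(S)>1$. We define a subset $\tau\subseteq S$ and an integer vector $w=\sum_{v\in\tau}\alpha_vv$ with all $\alpha_v>0$. There are two cases:

- In the *odd case*, $\mu(S)$ is not a power of 2. A subset of $S$ is then called *deficient* if its $\mu$ is not a power of 2.
- In the *even case*, $\mu(S)$ is a power of 2. A subset is then called deficient if its $\mu$ exceeds 1.

Order $\mathbb Z^m$ lexicographically. Of two finite sets, let the later be the one containing the greatest element of their symmetric difference. Let $\tau$ be the first deficient subset of $S$. It is minimal under inclusion. It can be found by scanning $S$ from greatest to least, and dropping each element whose removal leaves a deficient set.

In the even case, $G(\tau)$ has an element of order 2. By minimality it is represented by $w=\frac12\sum_{v\in\tau}v$, which is therefore an integer vector.

In the odd case, write $\operatorname{odd}(k)$ for the greatest odd divisor of $k$, and put $q=\operatorname{odd}(\mu(\tau))>1$. Compute, from $\tau$ alone, a basis of $\mathbb Z^m\cap\operatorname{span}\tau$. Since $G(\tau)$ is not a 2-group, there is a first basis vector $e$ with $(\mu(\tau)/q)e\notin\mathbb Z\tau$. Reducing this multiple modulo $\mathbb Z\tau$ gives an integer vector $\sum_{v\in\tau}(k_v/q)v$, with integers $0\le k_v<q$. Its order in $G(\tau)$ is odd and greater than 1, so minimality gives $k_v>0$ for all $v$.

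If $k_v$ is even, put $k_v'=k_v$. If $k_v$ is odd, write $q-k_v=2^ad$ with $d$ odd, and put

$$k_v'=k_v+(2^a-1)q=2^a(q-d). \tag{5}$$

As $q-d$ is even, we have $\operatorname{odd}(k'_v)<q/2$ and $0<k_v'<q^2$ for either parity of $k_v$. Set $\alpha_v=k_v'/q$. Then $w$ is an integer vector, because $k'_v\equiv k_v \pmod q$.

In both cases the construction has the following property:

$$\text{if }\tau\subseteq S'\subseteq S,\text{ then } S' \text{ has the same } \tau \text{ and } w \text{ as } S. \tag{6}$$

For $u\in\tau$, let $S_u=(S\setminus\{u\})\cup\{w\}$. This is a frame with the same span as $S$, and comparison of determinants gives

$$\mu(S_u)=\alpha_u\,\mu(S). \tag{7}$$

To *split by $S$* a representation supported in $S$, put $t=\min_{v\in\tau}\lambda_v/\alpha_v$, give $w$ the coefficient $t$, and subtract $t\alpha_v$ from $\lambda_v$ for each $v\in\tau$. The cones generated by the $S_u$ have union $\operatorname{cone}S$. If $b\in\operatorname{cone}S_u$, then $u$ attains the minimum, and splitting produces the representation of $b$ in $S_u$.

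Define $\Phi(\lambda)$ by repeatedly splitting $\lambda$ by its current support, until the support is unimodular.

**Lemma 1**

*The process terminates, and takes polynomial time for rational $\lambda$. For every frame $S$ there is a finite family $\mathcal V(S)$ of unimodular frames, each of size polynomial in that of $S$, whose cones have union $\operatorname{cone}S$. If $V\in\mathcal V(S)$ and $b\in\operatorname{cone}V$, then $\Phi$ takes the representation of $b$ in $S$ to its representation in $V$.*

*Proof*

Consider any sequence of frames that begins with $S$ and in which each frame $S'$ is followed by a subset of some $S'_u$. Put $\mu_0=\mu(S)$ and $\ell=\log_2\mu_0$. The number $\ell$ is polynomial in the size of $S$, because $\mu_0$ divides every maximal minor.

By (7), an odd step at least halves $\operatorname{odd}(\mu)$. It multiplies $\mu$ by at most $q\le\mu_0$. Even steps begin only when $\operatorname{odd}(\mu)=1$; they preserve that condition and at least halve $\mu$. Hence there are at most $\ell$ odd steps, followed by at most $\ell(\ell+1)$ even steps.

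Each step multiplies the largest norm in the frame by at most $m\mu_0$. All the frames therefore have polynomial size. The coefficients met in computing $\Phi$ are the coordinates of $b$ in these frames, so the first assertion follows.

For the rest, use induction on the length of the longest such sequence. If $S$ is unimodular, take $\mathcal V(S)=\{S\}$. Otherwise take $\mathcal V(S)=\bigcup_{u\in\tau}\mathcal V(S_u)$.

Let $\lambda$ be supported in $S$, and let $\lambda'$ be its split by $S$. We claim that $\Phi(\lambda)=\Phi(\lambda')$. If the support of $\lambda$ contains $\tau$, this follows from (6). If it does not, then $t=0$ and $\lambda'=\lambda$.

Now suppose that $\lambda$ represents $b\in\operatorname{cone}V$, with $V\in\mathcal V(S_u)$. Then $\lambda'$ is the representation of $b$ in $S_u$, and the induction hypothesis applies. $\square$

## 4. A piecewise integral optimum

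**Theorem 3**

*Assume (2), and let $D$ be a denominator of (1). There are positive integers $Q$ and $H$, with $Q=1$ if $D=1$, and a function $X:K\to\mathbb R^n$ with the following properties:*

*(i) For every $b\in K$, $X(b)$ is optimal in (1).*

*(ii) $K$ is the union of finitely many closed cones, called cells, each defined by linear inequalities with integer coefficients of absolute value at most $H$. On each cell, $QX(b)=Mb$ for some integer matrix $M$.*

*(iii) $X(b)$ can be computed in polynomial time from $A$, $c$, $D$, and a rational $b\in K$.*

*The numbers $Q$ and $H$ can be computed in polynomial time, and depend on $c$ only through a bound on its size.*

By (ii), $X$ is continuous. When $D=1$, it takes integer values at integer points.

*Proof*

We first compute, for any integer $v\in K$, an optimal solution $\xi(v)$ whose denominators are under control.

Suppose that $D=1$. We use the method of Chandrasekaran [16]. Take an optimal dual solution $y$ for $v$. Let $J=\{j:ya_j=c_j\}$, and let $C$ be the cone generated by the corresponding columns. For every right-hand side in $C$, the optimal solutions are exactly the feasible solutions supported in $J$.

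For each $j\in J$ in turn, subtract from $v$ the largest integer multiple of $a_j$ that leaves it in $C$. The final remainder $v'$ is an integer point of $C$ with $v'-a_j\notin C$ for all $j\in J$. It has an integer optimal solution, which is supported in $J$ and must therefore be zero. So $v'=0$, and the multiples subtracted form an integer optimum $\xi(v)$.

For $D>1$ we round as in [17]. Let $J$ now be the union of the supports of the optimal solutions. These solutions are the nonnegative points of the affine space

$$\{x:Ax=v,\ x_j=0\text{ for }j\notin J\}.$$

Compute an optimum $\bar x$ that is positive on $J$, a point $x^0$ of this space with $Dx^0$ integer, and integer vectors $g_i$ forming a basis of its directions. Write $\bar x=x^0+\sum\theta_ig_i$, and round each $\theta_i$ to a multiple of $2^{-p}$. All these data have polynomial size, so a polynomially large $p$ keeps the result $\xi(v)$ nonnegative. Then $\xi(v)$ is optimal and $2^pD\,\xi(v)$ is integer. We use $\xi(v)$ only for vectors $v$ of polynomially bounded size, so one $p$ serves for all of them. Put $Q=2^pD$.

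Next, let $x^*(b)$ minimize $(cx,x_1,\dots,x_n)$ lexicographically over $P(b)$. It is a vertex, so the columns indexed by its support $I$ form a frame $S_I$.

Every $x\ge0$ supported in $I$ satisfies $x^*(Ax)=x$. Indeed, if $x'\in P(Ax)$ were lexicographically better than $x$, then $x^*(b)+\epsilon(x'-x)$ would be feasible and better than $x^*(b)$ for small $\epsilon>0$. Thus $K$ is the union of the finitely many cones $\operatorname{cone}S_I$ arising in this way. On each of them, $x^*$ gives the representation in $S_I$, and the optimal value is linear.

Regard $x^*(b)$ as a representation of $b$, apply $\Phi$ to obtain $b=\sum_v\lambda_vv$, and define

$$X(b)=\sum_v\lambda_v\,\xi(v). \tag{8}$$

Clearly $X(b)\in P(b)$. All the vectors $v$ in (8) lie in one $\operatorname{cone}S_I$, where the optimal value is linear. This gives (i), and Lemma 1 gives (iii).

As cells take the cones generated by the frames $V\in\mathcal V(S_I)$, for all $I$. These frames have polynomial size, so Cramer's rule gives a bound $H$. On $\operatorname{cone}V$, Lemma 1 says that the $\lambda_v$ in (8) are the coordinates of $b$ in $V$. Since $V$ extends to a basis of $\mathbb Z^m$, they are integer linear forms in $b$. Each $Q\xi(v)$ is an integer vector, and (ii) follows. $\square$

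## 5. Computing without branches

A *circuit* is a list of real quantities, each of which is an input or is the sum, difference, or minimum of two earlier ones. A circuit can also form maxima, and it can multiply by a fixed positive integer $R$ in $O(\log R)$ operations.

**Lemma 2**

*In the setting of Theorem 3, one can construct in polynomial time a circuit that computes $F(b)=QX(b)$ for every real $b\in K$. Its inputs are the coordinates of $b$ and the numbers $\delta h(b)$, where $\delta$ runs over the binary digits encoding $c$. The circuit itself depends on $c$ only through a bound on its size.*

*Proof*

We first give a procedure that uses comparisons, based on the decomposition of Frank and Tardos [18]. We then remove the comparisons.

*The procedure.* Put

$$\epsilon=\frac1{4mH},\qquad q^*=2^{m^2}\epsilon^{-m},\qquad N=mHq^*+1,$$

and let $p$ be the least integer with $2^p\ge2q^*/\epsilon$. By [19], for any rational $\alpha\in\mathbb Q^m$ we can find in polynomial time an integer $q$ with $1\le q\le q^*$, and an integer vector $v$, such that $\|q\alpha-v\|\le\epsilon$.

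Start with $w_1=y_1=b$, $u_0=0$, and $M_0=0$. Stage $k$ is performed if $s_k=\|w_k\|$ is positive, and has three steps.

1. Obtain an integer vector $f_k$ with $\|2^pw_k/s_k-f_k\|\le2$.

2. Compute the following integer data:
   - $q_k$ and $v_k$ from $\alpha=2^{-p}f_k$, and then $u_k=Nu_{k-1}+v_k$;
   - an integer matrix $M_k$ with $M_ku_i=F(u_i)$ for all $i\le k$;
   - an integer matrix $\Pi_{k+1}$ whose rows lie in the lattice $\Lambda_{k+1}=\{z\in\mathbb Z^m: zv_1=\dots=zv_k=0\}$, such that $z\Pi_{k+1}=z$ for all $z\in\Lambda_{k+1}$.

3. Put $w_{k+1}=q_kw_k-s_kv_k$ and $y_{k+1}=\Pi_{k+1}y_k$. Add $(M_k-M_{k-1})y_k$ to the output.

The matrix $\Pi_{k+1}$ exists because $\Lambda_{k+1}$ is a direct summand of $\mathbb Z^m$, and the Hermite normal form produces it. Set $\Lambda_1=\mathbb Z^m$ and let $\Pi_1$ be the identity. We now show that $M_k$ exists and that the output is $F(b)$.

By the choice of $p$,

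$$\|q_kw_k/s_k-v_k\|\le2\epsilon,\qquad\text{so}\qquad s_{k+1}\le \frac{s_k}{2mH}\quad\text{and}\quad \|v_k\|\le q^*. \tag{9}$$

Where a coordinate of $w_k$ is $0$ or $\pm s_k$, that coordinate of $q_kw_k/s_k-v_k$ is an integer, and hence zero. The support of $w_k$ therefore shrinks at each stage, and there are $r\le m$ stages. Since $w_{r+1}=0$, the vector $b$ lies in the span of $v_1,\dots,v_r$, which is also the span of $u_1,\dots,u_r$.

Let $z$ be an integer row with $\|z\|\le H$. We have

$$q_k\,zw_k=s_k\,zv_k+zw_{k+1},\qquad |zw_{k+1}|<s_k .$$

So the sign of $zb$ is that of the first nonzero term of $zv_1,\dots,zv_r$, and $zb=0$ if there is none. Since $|zv_i|<N$, the sign of $zu_k$ is determined in the same way by $zv_1,\dots,zv_k$. Thus $zb\ge0$ implies $zu_k\ge0$.

It follows that a cell containing $b$ contains every $u_k$. The integer matrix $M$ of this cell satisfies $Mu_i=F(u_i)$ for all $i$. So $M_k$ exists and can be found by solving linear equations in integers. Moreover, $M_rb=Mb=F(b)$.

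Since $\Pi_{k+1}\Pi_k=\Pi_{k+1}$, we have $y_k=\Pi_kb$. The rows of $M_k-M_{k-1}$ lie in $\Lambda_k$, so $(M_k-M_{k-1})y_k=(M_k-M_{k-1})b$. The output therefore telescopes to $F(b)$.

Finally, $\Pi_kw_k=q_1\cdots q_{k-1}\,y_k$. As $\Pi_k$ has polynomial size, there is a polynomially bounded integer $e$, independent of $b$, with

$$\|y_k\|\le2^es_k. \tag{10}$$

*Steps 2 and 3 as a circuit.* In stage $k$, write $s=s_k$ and store each binary digit as a number $\beta\in\{0,s\}$. Negation is $s-\beta$ and conjunction is a minimum. Step 2 is a polynomial computation on the digits of $c,f_1,\dots,f_k$. It can therefore be carried out by a Boolean circuit constructed in polynomial time, and hence by a circuit in our sense. Digits from the input or from earlier stages are brought to the present scale by taking their minimum with $s$; this is valid by (3) and (9).

If $|y|\le2^es$, the product of a digit with $y$ is

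$$\max\{-2^e\beta,\ \min\{y,\,2^e\beta\}\}.$$

By doubling, adding, and subtracting, we can multiply $y$ by any stored integer. In view of (10), this performs Step 3. We build $m$ stages. In a stage with $s_k=0$, all digits and products vanish, so the stage has no effect.

*Step 1 as a circuit.* Fix a positive integer $R$. To *test* a number $t$, form

$$\min\{s,\ \max\{Rt-s,\,0\}\}.$$

Call the test *faulty* if $s<Rt<2s$. When $s>0$, a test that is not faulty returns a digit. The digit 1 implies $t>0$, and the digit 0 implies $t\le s$.

For a coordinate $\omega$ of $w_k$, begin with $f=-2^p$. For $i=p,p-1,\dots,0$, test $2^p\omega-(f+2^i)s$, and add $2^i$ to $f$ if the digit is 1. If no test is faulty, then after the test for $i$ we have

$$f\le2^p\omega/s\le f+2^i+1 .$$

At $i=0$ this is what Step 1 requires. We have thus built a circuit $C_R$ that computes $F(b)$ unless one of its tests is faulty.

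*Removing the faults.* We show that, for each $b$, few values of $R$ can cause a fault, and then take a median. Medians serve a similar purpose in [20], and the counting argument is akin to Goemans's lemma on geometric sequences, used in [21].

Up to its first faulty test, $C_R$ follows the procedure. Each $s_k$ is a coordinate of $w_k$ up to sign. Hence at the first faulty test, $t$ and $s$ are positive values at $b$ of integer linear forms with coefficients bounded by $G=2^{p+1}(2q^*)^m$. This bound does not depend on $R$.

Among the integer forms with coefficients bounded by $G$, choose $\ell_1,\dots,\ell_m$ successively, each minimizing $|\ell(b)|$ outside the span of its predecessors. Let $\ell$ be any nonzero form with the same bound, and let $i$ be least with $\ell\in\operatorname{span}(\ell_1,\dots,\ell_i)$. The choice of the $\ell_j$ and Cramer's rule give

$$|\ell_i(b)|\le|\ell(b)|\le W|\ell_i(b)|,\qquad\text{where } W=m\cdot m!\,G^m .$$

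A faulty test has $s/t<R<2s/t$. It therefore forces $\rho/W<R<2\rho W$, where $\rho$ is one of the at most $m^2$ positive ratios $|\ell_i(b)/\ell_j(b)|$. Each such interval contains at most one power of $2W^2$.

Consequently, among the circuits $C_R$ with $R=(2W^2)^j$ and $1\le j\le 2m^2+1$, at most $m^2$ are wrong at any given $b$. Their coordinatewise median is $F(b)$, and it can be computed by sorting with minima and maxima. $\square$

## 6. Three-index transportation problems

We recognize greedy solutions by the following observation. A solution $z$ of (4) is the one produced by the greedy algorithm provided that

$$\text{each variable occurs in an equation whose later variables all vanish in } z. \tag{11}$$

Indeed, suppose that the earlier variables have received their values from $z$. Then every equation containing $z_j$ has at least $z_j$ remaining, and the equation given by (11) has exactly $z_j$.

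*The construction.* Take the circuit of Lemma 2, and divide its inputs by $Q$, so that its outputs are the $X_j(b)$. Since $\min\{g,g'\}=g'+\min\{g-g',0\}$, we may suppose that every minimum is taken with $0$. Take also a second circuit that computes $Ax$ from $x$ by additions and subtractions. If the two circuits have $\nu$ operations in all, put $E=2^\nu h(b)$. By (3), every quantity in either circuit lies in $[-E,E]$ when $x\in P(b)$.

We shall write the equations in three classes, I, II, and III. A quantity $g$ is represented by a variable $z$ with intended value $E+g$. As in [9], we make copies by complementing. Immediately after $z$ and its slack variables, if any, we introduce a chain $z^1,z^2,\dots$ with equations

$$z+z^1=2E\ \ (\mathrm{III}),\qquad z^1+z^2=2E\ \ (\mathrm{II}),\qquad z^2+z^3=2E\ \ (\mathrm{III}),\quad\dots \tag{12}$$

Thus $z^i=E+(-1)^ig$. The symbols $[g]$ and $[-g]$ stand for members of this chain with values $E+g$ and $E-g$, a new member being used at each occurrence. A variable $u$ can also serve directly as a quantity. In that case its chain begins with $u+z^1=E$ (III).

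Go through the first circuit in order, introducing variables and equations as follows. Each $\sigma$ or $\sigma'$ is a new slack variable, placed after $z$.

| Quantity | Equations |
|---|---|
| input $b_i/Q$ | $z=E+b_i/Q$ (I) |
| input $u=\delta h(b)/Q$ | $u+u'=h(b)/Q$ (I) |
| $g\pm g'$ | $z+[-g]+[\mp g']=3E$ (I) |
| $\min\{g,0\}$ | $z+[-g]+\sigma=2E$ (I) and $z+\sigma'=E$ (II) |

In the second line, $u$ precedes $u'$ if $\delta=1$, and $u'$ precedes $u$ if $\delta=0$. This is the only use of the digits of $c$.

Let $g_j$ be the $j$th output of the first circuit. For each $j$ introduce $\pi_j,\sigma_j,x_j,\sigma_j'$, in that order, with

$$[g_j]+\pi_j+\sigma_j=2E\ \ (\mathrm I),\qquad \pi_j+x_j+\sigma'_j=E\ \ (\mathrm{II}). \tag{13}$$

Give each $x_j$ its chain, and translate the second circuit by the third line of the table. Finish with the equations

$$[(Ax)_i]=E+b_i\ \ (\mathrm I),\qquad i=1,\dots,m. \tag{14}$$

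All right-hand sides are linear forms in $b$, with integer coefficients if $Q=1$. The construction takes polynomial time.

*It is a lift.* In any solution, the equations of the second circuit force $[(Ax)_i]=E+(Ax)_i$. So (14) gives $x\in P(b)$.

Conversely, let $x\in P(b)$. Give the variables of the first circuit their intended values, for any choice of digits. Put $\pi_j=0$, $\sigma_j=E-g_j$, and $\sigma_j'=E-x_j$, and evaluate the second circuit at $x$. All equations hold and all values are nonnegative.

*The ordering is greedy.* Let $b\in K$, and give the first circuit its intended values for the digits of $c$. Put $\pi_j=E-X_j(b)$, $x_j=X_j(b)$, and $\sigma_j=\sigma'_j=0$. Evaluate the second circuit at $X(b)$. This is a solution, and we check (11) for it:

- A variable representing a minimum has one of its two slacks equal to zero.
- The earlier member of a pair $u,u'$ is followed in their equation by a zero.
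- The variables $\pi_j$ and $x_j$ are followed by zero slacks in the first and second equations of (13), respectively.
- Every other variable is last in the equation that introduces it.

The greedy algorithm therefore produces this solution, whose $x$-part is the optimum $X(b)$.

*Three indices.* So far each variable occurs in at most one equation of each class. No two variables occur in the same set of equations. To see this, note that the equation introducing a variable contains at most one later variable, and when it does, exactly one of the two occurs elsewhere.

Add a last variable $z_\infty$ and one more equation to each class. Its left side is $z_\infty$ plus all variables absent from that class. Its right side is the sum of the old right-hand sides of the other two classes. Given the old equations, each new one says that

$$z_\infty=(\text{sum of all old right-hand sides})-(\text{sum of all old variables}).$$

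This number is nonnegative, so every solution extends uniquely, and (11) is preserved. The lift is now three-index.

*Proof of Theorem 2*

The construction proves the second assertion. For the first, let $Q'$ be the least common denominator of the entries of $T$. For integer $b$, the greedy algorithm produces only multiples of $1/Q'$. So $Q'$ is a denominator of (1), and $\log_2Q'$ is at most the size of $T$. $\square$

*Proof of Theorem 1*

We use the following theorem of Frank and Tardos [18]. Given a rational $c$ and a positive integer $N$, one can find in polynomial time an integer vector $\bar c$ with $\|\bar c\|\le2^{4n^3}N^{n(n+2)}$ such that $cg$ and $\bar cg$ have the same sign for every integer $g$ with $\sum|g_j|<N$.

A feasible $x$ fails to be optimal exactly when some vector $g$ of minimal support in the kernel of $A$ is a feasible direction at $x$ and has $cg<0$. Such vectors can be scaled so that their entries are, up to sign, minors of $A$. We may therefore choose $N$, of polynomial size and depending only on $A$, so that $c$ and $\bar c$ have the same optimal solutions for every $b$.

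Carry out the construction with $D=Q=1$ and the resulting bound on the size of $\bar c$. Its equations depend only on $A$. They form an integral lift, because our verification of that property did not use the correctness of the first circuit.

If (a) holds for $c$, it holds for $\bar c$, and the ordering given by the digits of $\bar c$ is greedy for both. Thus (a) implies (b). Obviously (b) implies (c). Finally, (c) implies (a), since in an integral lift every ordering produces integers from an integer $b$. $\square$

## 7. Combining greedy programs

Theorem 2 applies to any way of combining programs that results in an integer matrix satisfying (2). The combined programs have greedy lifts of polynomial size exactly when their least denominators have polynomially many digits. We give one favorable application of our theorems and one unfavorable one.

Let $L$ be a finite *pseudolattice*, as in [5]. This is a partially ordered set with a designated upper bound $a\vee a'$ and lower bound $a\wedge a'$ for every pair, equal to the maximum and minimum when the pair is comparable. Let $f$ assign a nonempty subset of a finite set $U$ to each element of $L$, and let $\chi_a$ be the incidence vector of $f(a)$. Assume that

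$$\chi_{a\vee a'}+\chi_{a\wedge a'}=\chi_a+\chi_{a'},\qquad\text{and}\qquad f(a)\cap f(a'')\subseteq f(a')\ \text{ for } a<a'<a''. \tag{15}$$

The problem is to minimize $\sum r(a)x(a)$ subject to $\sum x(a)\chi_a=b$ and $x\ge0$. The costs are *submodular*: $r(a\vee a')+r(a\wedge a')\le r(a)+r(a')$.

Dietrich and Hoffman require in addition that $f(a)\supset f(a')$ imply $a>a'$. They show that their algorithm can fail without this condition. After lifting, it is no longer needed.

**Corollary**

*Under (15), with all $f(a)$ nonempty, there is an integral three-index lift, of size polynomial in $|L|+|U|$, that has a greedy ordering for every rational submodular $r$.*

*Proof*

Total dual integrality follows from the argument of Hoffman and Schwartz [22]. List $L$ with larger elements first, and take the lexicographically greatest optimum. If two incomparable elements had positive weight, we could move some of it to their upper and lower bounds and obtain a greater optimum. So the support is a chain.

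Restricted to that chain, each equation has consecutive ones, so the restricted matrix is totally unimodular. For integer $b$ there is therefore an integer optimum. Now apply Theorem 1. $\square$

On the other hand, imposing two greedy systems on shared variables can lead to a program with no small greedy lift.

**Theorem 4**

*For every $k\ge3$ there are two $(0,1)$ systems of equations, in $5k+1$ variables altogether, with the following properties. With zero costs, each system by itself is solved by the greedy algorithm for every nonnegative right-hand side, in an ordering common to both. For the two systems together, and any costs, every lift with a greedy ordering has size at least $2^k-1$.*

*Proof*

The variables are $t$ and $u_i,v_i,w_i,u_i',v_i'$ for $0\le i<k$. The left sides of the first system are

$$u_i+v_i+w_i,\qquad u_i+u_i',\qquad v_i+v_i', \tag{16}$$

and those of the second are

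$$t+\sum_{j<i}(u_j+v_j)+w_i,\qquad \sum_{j}u_j. \tag{17}$$

Put $u_{k-1}$ first, and put all the $w_i,u_i',v_i'$ last. The final equation of (17) is satisfied at once by $u_{k-1}$, which occurs nowhere else in (17). Every other equation ends with a variable that occurs nowhere else in its own system. Thus the greedy algorithm solves each system.

Now impose both. Let $1\le q<2^k$, with binary expansion $q=\sum\beta_i2^i$. Give (16) the right-hand sides $2^k$, $\beta_i2^k$, $(1-\beta_i)2^k$, and give (17) the right-hand sides $2^k$ and $1$.

Comparing the two equations that contain $w_i$ gives $u_i+v_i=2^it$, by induction on $i$. The other equations of (16) then force $u_i=\beta_i2^it$, and the final equation gives $t=1/q$. This value does yield a nonnegative solution, which is therefore unique.

Every denominator is thus divisible by each of $1,\dots,2^k-1$. The least common multiple of $1,\dots,N$ is at least $2^N$ for $N\ge7$ [23], and Theorem 2 completes the proof. $\square$

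## 8. Some questions

1. Our lifts simulate a computation, and their size is a polynomial of large degree. Does the ordinary transportation problem have a small greedy lift whose variables have a combinatorial meaning? Are two indices enough when $A$ is a network matrix?

2. The lower bound in Theorem 4 counts the digits of $T$. Must the number of variables also be superpolynomial when arbitrary real coefficients are allowed in $T$?

3. Our criterion for combining programs permits new variables. It does not say when a combination is greedy in its own variables, and that form of the question in [5] is not settled here.
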